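# On the coverage accuracy of bootstrap bands for functional principal components

Claude

*Autonomous unpublished manuscript*

**Summary.** An eigenfunction lies on a sphere, whereas a confidence band for it is a ball in the supremum norm, which has edges. We ask what this mismatch costs the bootstrap. For Hölder continuous Gaussian data and a simple eigenvalue, we show that the percentile band, iterated any fixed number of times, has coverage $1-\alpha+\kappa n^{-1/2}+o(n^{-1/2})$, where $n$ is sample size, and we identify $\kappa$. Without iteration $\kappa$ is never negative. It vanishes unless the principal component score is proportional to the sum or difference of two values of the curve. In the model with independent random intercept and slope it is positive, and iteration does not remove it. There the double bootstrap halves $\kappa$, the triple bootstrap gains nothing more, and further iterations increase $\kappa$ without bound, by factors given by the Catalan numbers. For a Gaussian process that is generic in a Hölder topology, the error of the uniterated band is $o(n^{-1/2})$, but not of any prescribed smaller order. The rates $n^{-1}$ and $n^{-2}$ that have been stated for these bands therefore do not hold in general.

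*Keywords*: Confidence band; Coverage error; Double bootstrap; Eigenfunction; Gaussian surface measure; Principal component analysis

## 1. Introduction

Principal components of functional data are interpreted from their graphs, so their uncertainty is naturally displayed by a band. Hall and Hosseini-Nasab (2006) proposed taking the half-width of the band to be a bootstrap quantile of $\sup_t|\hat\psi_j(t)-\psi_j(t)|$, where $\psi_j$ is the $j$th eigenfunction and $\hat\psi_j$ its estimator. Their Section 3 states, without a detailed proof, that the coverage error is $O(n^{-1})$, and $O(n^{-2})$ after double-bootstrap calibration. These are the usual rates for symmetric two-sided regions, where parity removes the terms in $n^{-1/2}$ (Hall, 1992).

However, their stochastic expansion of $\hat\psi_j$ contains a term that is parallel to $\psi_j$, whose role is to keep the estimator on the unit sphere. The first-order noise is orthogonal to $\psi_j$, so it need not smooth the supremum norm in that direction. Does the normalization of an eigenfunction affect the coverage of its band?

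We answer this question to order $n^{-1/2}$ for Gaussian data. Section 2 gives the coefficient of $n^{-1/2}$ for every Hölder continuous Gaussian process of rank at least 2, every simple positive eigenvalue and every fixed number of bootstrap iterations. The rank may be infinite, and there is no condition on correlations. Of all the second-order terms in the expansion, only the normalization contributes. In Section 3 we evaluate the coefficient in examples, and find that iteration can fail to improve the order of accuracy although the bootstrap is consistent. Section 4 shows that, for the uniterated band, the remainder $o(n^{-1/2})$ cannot be improved even among processes for which the coefficient is 0. Proofs are in Appendix A.

Limit theory for empirical eigenfunctions goes back to Dauxois *et al.* (1982). Holzmann and Wilk (2026) and Cai *et al.* (2026) justify uniform bands to first order, allowing for discrete observation. Naumov *et al.* (2019) and Jirak and Wahl (2022) bound the bootstrap error for spectral projectors in the Hilbert–Schmidt norm. For maxima of sums with unrestricted covariance, Lopes and Masini (2026) obtain the rate $n^{-1/2}$ up to logarithms. Koike (2024) expands coverage, and shows the benefit of a double bootstrap, when the covariance is non-singular. These last two papers allow non-Gaussian data but concern linear statistics. We know of no earlier result that resolves the $n^{-1/2}$-term for an eigenfunction band.

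The iteration that we use is that of Beran (1987) and Hall and Martin (1988). Irregularity at first order can make the bootstrap inconsistent (Dümbgen, 1993; Cheung *et al.*, 2005); here it enters only at second order. The closest precedents for Section 3 are Shimodaira's (2008) Fourier analysis of bootstrap corrections for non-smooth regions, and Jiao and Han's (2020) finding that iterated bias correction can diverge.

## 2. Definition and properties of the bands

### 2.1. Definition of the bands

Let $X$ be a random function on $\mathcal I=[0,1]$ with covariance $K$, eigenvalues $\theta_1\ge\theta_2\ge\dots$, orthonormal eigenfunctions $\psi_l$ and scores $\xi_l=\langle X-EX,\psi_l\rangle$. Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L_2(\mathcal I)$, and $\|\cdot\|$ is the supremum norm. Fix $j$ and $0<\alpha<1$, write $\psi=\psi_j$, and assume that

$$
\begin{gathered}
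X\text{ is Gaussian with continuous paths, and }\operatorname{var}\{X(s)-X(t)\}\le C|s-t|^{2\beta}\text{ for some }0<\beta\le1;\\
K\text{ has rank at least 2, and }\theta_j\text{ is positive and simple.}
\end{gathered}\tag{2.1}
$$

Let $\mathcal X_0=\{X_1,\dots,X_n\}$ be independent copies of $X$, and let $\mathcal X_{i+1}$ be a resample of size $n$ drawn with replacement from $\mathcal X_i$. Write $\mathcal F_i$ for the $\sigma$-field generated by $\mathcal X_0,\dots,\mathcal X_i$, with $\mathcal F_{-1}$ trivial. Let $\hat\psi^{(i)}$ be the $j$th eigenfunction of the mean-centred empirical covariance of $\mathcal X_i$, put $\hat\psi^{(-1)}=\psi$, and define

$$T_i=n^{1/2}\|\hat\psi^{(i)}-\hat\psi^{(i-1)}\|,$$

with signs chosen so that the two functions have positive inner product. If they are orthogonal, or if either eigenvalue is zero or repeated, put $T_i=0$.

Critical points are defined recursively by

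$$
\begin{aligned}
\hat z_1(p,\mathcal X_i)&=\inf\{x\ge0:P(T_{i+1}\le x\mid\mathcal F_i)\ge p\},\\
\pi_k(p,\mathcal X_i)&=P\{T_{i+1}\le\hat z_k(p,\mathcal X_{i+1})\mid\mathcal F_i\},\\
\hat z_{k+1}(p,\mathcal X_i)&=\hat z_k(\hat p,\mathcal X_i),\qquad \hat p=\inf\{p'\in[0,1]:\pi_k(p',\mathcal X_i)\ge p\},
\end{aligned}
$$

where $\hat p=1$ if the set is empty. The $k$th band is $\hat\psi^{(0)}\pm n^{-1/2}\hat z_k(1-\alpha,\mathcal X_0)$. Its coverage is

$$P_{nk}=P\{T_0\le\hat z_k(1-\alpha,\mathcal X_0)\}=\pi_k(1-\alpha,\mathcal X_{-1}).$$

Thus $k=1$ gives the band of Hall and Hosseini-Nasab (2006), and $k=2$ gives its double-bootstrap calibration.

### 2.2. Expansion of coverage

The weak limit of $n^{1/2}(\hat\psi^{(0)}-\psi)$ is

$$G=\sum_{l\ne j}\frac{(\theta_j\theta_l)^{1/2}}{\theta_j-\theta_l}Z_l\psi_l,$$

where the $Z_l$ are independent and standard normal. Let $F$ be the distribution function of $\|G\|$, and let $F(z)=1-\alpha$. We show in Appendix A.2 that $f=F'(z)$ exists and is positive, and that the law of $G$ given $z<\|G\|\le z+\eta$ converges weakly as $\eta\downarrow0$. Call the limit $\nu$. It describes the estimation error when the true curve just touches the boundary of the band.

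For a continuous function $u\ne0$, let $J(u)$ be the diameter of the set

$$\big\{\psi(t)\operatorname{sgn}u(t):\ |u(t)|=\|u\|\big\}.$$

Equivalently, $J(u)$ is the jump at $s=0$ in the derivative of $s\mapsto\|u+s\psi\|$. With $U_0,U_1,\dots$ independent and distributed as $\nu$, put

$$\mu_m=\tfrac12f\,E\Big[J(U_0)\big\{|\langle U_0,U_1+\dots+U_m\rangle|-\tfrac12\|U_0\|_2^2\big\}_+\Big].$$

**Theorem 1.** *If condition (2.1) holds then, for each fixed $k\ge1$,*

$$P_{nk}=1-\alpha+\kappa_kn^{-1/2}+o(n^{-1/2}),\qquad \kappa_k=\sum_{m=1}^k(-1)^{m-1}\binom km\mu_m.\tag{2.2}$$

Informally, the term arises as follows. Let $n^{-1/2}L_0$ and $n^{-1/2}L_1$ be the first-order errors in the sample and the resample. The component along $\psi$ of the true error is about $-\frac12n^{-1}\|L_0\|_2^2$. That of the bootstrap error is about $-n^{-1}(\frac12\|L_1\|_2^2+\langle L_0,L_1\rangle)$, because resampling starts from a different point of the sphere. The extra term is odd in $L_0$, so it averages out if the norm is differentiable in the direction $\psi$. At an edge of the ball it instead increases the critical point, by convexity.

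**Theorem 2.** *Assume condition (2.1).*

*(a) We have $\kappa_1\ge0$, with strict inequality if and only if $\nu(J>0)>0$.*

*(b) Suppose that no variable $X(s)\pm X(t)$, after centring, is a non-zero multiple of $\xi_j$. Then $P_{nk}=1-\alpha+o(n^{-1/2})$ for each $k$. This applies whenever the support of $X-EX$ includes all continuous functions vanishing on some fixed finite set, and so to Brownian motion and the Brownian bridge.*

## 3. Effect of iterating the bootstrap

Let $\varphi$ be the standard normal density, $y_\alpha$ the upper $\alpha/2$ normal quantile, and $C_m=\binom{2m}{m}/(m+1)$ the $m$th Catalan number.

**Theorem 3.**

*(a) Suppose that condition (2.1) holds and $K$ has rank 2. Put $\sigma=(\theta_1\theta_2)^{1/2}/(\theta_1-\theta_2)$. Then*

$$\kappa_k=\frac{C_{k-1}}{2^k}\,\frac{J(\psi_{3-j})}{\|\psi_{3-j}\|}\,\sigma\,y_\alpha^2\,\varphi(y_\alpha).\tag{3.1}$$

*(b) Take $j=1$. For each $k_0$ there is a Gaussian process with infinitely differentiable paths, strictly positive definite covariance and distinct eigenvalues, for which $\kappa_1,\dots,\kappa_{k_0}$ are all positive.*

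For example, consider the random intercept and slope model

$$X(t)=\xi_1+3^{1/2}(2t-1)\xi_2,\tag{3.2}$$

with independent normal scores and $\theta_1>\theta_2>0$. The ratio $J(\psi_{3-j})/\|\psi_{3-j}\|$ equals $2/\sqrt3$ for $j=1$ and $2\sqrt3$ for $j=2$. Hence every iterated band has coverage error of exact order $n^{-1/2}$. If $\theta_1=4\theta_2$, the uniterated 95% band for $\psi_2$ has $\kappa_1\approx0.26$. Table 1 shows the effect of iteration. The ratio there grows like a constant multiple of $2^kk^{-3/2}$.

**Table 1.** Leading coverage error in model (3.2), relative to the uniterated band

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\kappa_k/\kappa_1$ | 1 | 1/2 | 1/2 | 5/8 | 7/8 | 21/16 | 33/16 |

The processes in part (b) satisfy condition (A.1) of Hall and Hosseini-Nasab (2006) and have continuously distributed scores. Taking $k_0=2$ shows that neither $O(n^{-1})$ nor $O(n^{-2})$ follows from those assumptions.

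## 4. Size of the remainder

By theorem 2, a non-zero coefficient requires an exact linear relation. Excluding such relations does not restore the rate $n^{-1}$, because they can hold approximately at infinitely many scales.

Fix $0<\beta<1$ and a separable, infinite dimensional Hilbert space of centred Gaussian variables. Regard a process as a map from $\mathcal I$ into that space. Let $\mathbb G_\beta$ be the Banach space obtained by closing the Lipschitz maps in the $\beta$-Hölder norm.

**Theorem 4.** *Let $\delta_n$ be any positive sequence converging to 0. For all $X$ in a dense $G_\delta$ subset of $\mathbb G_\beta$, we have $\theta_1>\theta_2>\dots>0$ and $P_{n1}=1-\alpha+o(n^{-1/2})$, but*

$$P_{n1}>1-\alpha+\delta_nn^{-1/2}\quad\text{for infinitely many }n.$$

## 5. Conclusions

Under condition (2.1), the $n^{-1/2}$-term in the coverage of an eigenfunction band is due entirely to the unit length constraint. For the uniterated band it can only be conservative, and calibration need not remove it.

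We have treated Gaussian data, a fixed component and bands of constant width, without Monte Carlo error. We have not determined whether the rate $n^{-1}$ holds for particular processes such as Brownian motion. Hall and Hosseini-Nasab (2006) found numerically that their bands tended to overcover and that calibration roughly halved the error. This resembles theorem 3, but their Gaussian cosine models fall under theorem 2(b), so our limits do not by themselves explain those findings.

## Appendix A: Mathematical properties

### A.1. Notation and stochastic expansion

In Appendices A.1–A.3 we take $EX=0$ and $\theta_j=1$, without loss of generality. Put $\epsilon=n^{-1/2}$. The symbol $\lambda$ denotes a power of $\log n$, and $C,\delta$ denote positive constants; all may change from line to line. Only finitely many resampling levels $i$ are involved.

An event is *negligible* if its probability is $O(n^{-C})$ for every $C$. We write $U\lesssim a_n$ if $|U|\le\lambda a_n$ outside a negligible event. By Markov's inequality, conditional probabilities of negligible events are $\lesssim n^{-C}$ for every $C$. The variables that we integrate have polynomially bounded moments, so negligible events may also be ignored in conditional expectations.

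We use the following standard facts (Bogachev, 1998; Ledoux and Talagrand, 1991):

- Centred Gaussian measures on separable Banach spaces are log-concave and charge every centred ball.
- Anderson's inequality and Dudley's entropy bound.
- A Gaussian polynomial of fixed degree $m$, possibly Banach space valued, has $L^p$-norm at most $Cp^{m/2}$ times its $L^1$-norm. In particular it is $\lesssim$ its $L^1$- or $L^2$-norm.

Let $E_0$ be the closed span in $C(\mathcal I)$ of the $\psi_l$ with $l\ne j$ and $\theta_l>0$. Write $X=\xi\psi+Y$, where $Y\in E_0$ is independent of $\xi$. Let $R$ equal $(I-K)^{-1}$ on $\psi^\perp$ and vanish at $\psi$. Since $R=I+KR$ on $\psi^\perp$, it is bounded on $C(\mathcal I)$. We take $G=RY$, so that $Y=(I-K)G$. In Appendices A.1–A.3, $\xi_l$ and $G_l$ denote the values of $\xi$ and $G$ for observation $X_l$. For $a\in\mathbb R^n$ put $G[a]=\sum_la_lG_l$.

Let $d=\lceil n^{1/4}\rceil$ and write

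$$\Pi G=E\{G\mid G(0),G(1/d),\dots,G(1)\}=\sum_{m\le d'}x_m(G)g_m.$$

Here $d'\le d+1$, the $x_m$ are continuous linear functionals, the vector $x(G)$ is standard normal and independent of $G-\Pi G$, and $x_m(g_{m'})=\delta_{mm'}$. The process $G-\Pi G$ has variance $O(d^{-2\beta})$ and satisfies the increment bound in (2.1) uniformly in $d$. Dudley's bound gives $E\|G-\Pi G\|\le Cd^{-\beta/2}$. For $v\in E_0$ and bounded operators $M$ on $E_0$, define

$$|||v|||=\|v\|+d^{\beta/2}\|v-\Pi v\|+d^{-1/2}|x(v)|,\qquad |||M|||=\|M\|+E|||MG|||,$$

where $M$ is held fixed in the expectation. Then $E|||G|||\le C$. The covariance of $RG$ is dominated by a multiple of that of $G$, so Anderson's inequality gives $|||R|||\le C$.

Let $N_{il}$ be the number of times that $X_l$ occurs in $\mathcal X_i$, with $N_{-1,l}=0$. For $\phi$ with $E\phi(X)=0$ put $S_i\phi=\epsilon\sum_lN_{il}\phi(X_l)$. Then $E(S_{i+1}\phi\mid\mathcal F_i)=S_i\phi$ for $i\ge-1$. Define

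$$
\begin{gathered}
a_{il}=\epsilon(N_{il}-N_{i-1,l})\xi_l,\qquad L_i=G[a_i],\qquad h_i=L_0+\dots+L_i=S_i(\xi G),\\
M_i=S_i\Gamma,\qquad \Gamma(X)v=\langle Y,v\rangle G-E(\langle Y,v\rangle G)-(\xi^2-1)Rv,\\
b_i=(M_i-M_{i-1})h_{i-1}-S_i\xi\,S_iG+S_{i-1}\xi\,S_{i-1}G,\qquad q(h,v)=\langle h,v\rangle+\tfrac12\|v\|_2^2.
\end{gathered}
$$

**Lemma 1.** *(a) For $i,i'\ge0$,*

$$\max_lN_{il}\lesssim1,\qquad a_i\cdot a_{i'}-\delta_{ii'}\lesssim\epsilon,\qquad \epsilon N_i\cdot a_{i'}\lesssim\epsilon.$$

*This remains true if the last resample is drawn twice, conditionally independently, and the two copies are given different indices.*

*(b) Each of $|||h_i|||$, $|||M_i|||$ and $|||b_i|||$ is $\lesssim1$, and*

$$T_i-\|L_i+\epsilon(M_iL_i+b_i)-\epsilon q(h_{i-1},L_i)\psi\|\lesssim\epsilon^2.\tag{A.1}$$

*Proof.* (a) The first bound follows inductively from Chernoff's inequality for binomial variables. The weights are independent of the data. Conditioning on them gives the third bound, and reduces the second to $n^{-1}w_i\cdot w_{i'}-\delta_{ii'}\lesssim\epsilon$, where $w_i=N_i-N_{i-1}$. This is trivial for $i=i'=0$.

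For $i\ge1$, $w_i$ is a sum of $n$ conditionally independent centred vectors, each with $\ell_1$-norm at most 2 and squared length $1+O(\lambda/n)$. Hoeffding's inequality treats distinct indices. The cross-products in $|w_i|^2$ form a martingale whose increments are $O(\lambda)$ until some count exceeds $\lambda$. Azuma's inequality, applied to the stopped martingale, treats equal indices.

(b) Let $\eta$ be standard normal and jointly Gaussian with a centred process $V$. Write $V=\eta g+V'$ with $V'$ independent of $\eta$. Then

$$S_i(\eta V-E\eta V)=g\,S_i(\eta^2-1)+S_i(\eta V'),$$

and the last term is conditionally a scalar multiple of a copy of $V'$. Hence, given the weights, any continuous seminorm of the left-hand side has $L^p$-norm at most $Cp\max_lN_{il}$ times the mean of that seminorm of $V$.

Take $V=G$ and $\eta$ proportional to $Y(t)$, and integrate over $t$. This shows that the part of $M_i$ not involving $Rv$ has norm $\lesssim1$ from $\|\cdot\|$ to $|||\cdot|||$. The remaining bounds follow because $h_i$ and $S_iG$ are conditionally multiples, of size $\lesssim1$, of copies of $G$.

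The same argument with $V=X$ shows that the covariance error in $\mathcal X_i$,

$$\Delta=\epsilon S_i(X\otimes X-K)-\epsilon^2S_iX\otimes S_iX,$$

has norm $\lesssim\epsilon$ from $L_2(\mathcal I)$ to $C(\mathcal I)$. So, outside a negligible event, the $j$th eigenvalue $1+\vartheta$ of $K+\Delta$ is simple. Its eigenfunction is proportional to $\psi+v$, with $v\perp\psi$ and $\|v\|_2\lesssim\epsilon$. The eigenvalue equation reads

$$\vartheta=\langle\psi,\Delta(\psi+v)\rangle,\qquad v=R\Delta\psi+R(\Delta-\vartheta)v.$$

Substituting the second equation into itself and normalizing, we obtain

$$n^{1/2}(\hat\psi^{(i)}-\psi)=h_i+\epsilon\big(M_ih_i-S_i\xi\,S_iG-\tfrac12\|h_i\|_2^2\psi\big)+r,\qquad\|r\|\lesssim\epsilon^2.$$

This is expansion (2.8) of Hall and Hosseini-Nasab (2006), applied to a resample. Subtracting the same formula for $i-1$ gives (A.1). ∎

### A.2. Gaussian measure of perturbed balls

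Call a sequence of functions $\zeta_n$ on $L_2(\mathcal I)$ *regular* if it has a common Lipschitz constant and converges pointwise. For such a sequence put

$$Q_h(v)=\|v-\epsilon q(h,v)\psi\|-\epsilon\zeta_n(h+v).$$

We first show that affine perturbations within $E_0$ act linearly on probabilities.

**Lemma 2.** *For some $f>0$, $F(z+y)=F(z)+fy+O(|y|^{1+\delta})$ as $y\to0$. Moreover there are linear functionals $\ell_n$ such that, for $Q=Q_h$ and for $Q=\|\cdot\|$,*

$$P[Q\{G+\epsilon(MG+b)\}\le z+\epsilon c]=P\{Q(G)\le z\}+\epsilon f\{c+\ell_n(M)\}+O(\epsilon n^{-\delta}),\tag{A.2}$$

*uniformly in $|c|,|||M|||,|||b|||,\|h\|_2\le\lambda$. In this range $\ell_n(M)\lesssim1$, and in general $|\ell_n(M)|\le Cd^{1/2}|||M|||$.*

*Proof.* The function $F$ is positive and log-concave on $(0,\infty)$, and hence locally Lipschitz there. Also $F(0)=0$, so $z>0$.

For $|t|\le\lambda$ define $\Theta_tG=G+\epsilon\Pi(M\Pi G+b+tG)$. This map fixes $G-\Pi G$ and sends $x=x(G)$ to $x+\epsilon\{(A+tI)x+x(b)\}$, where the matrix $A$ is linear in $M$ and

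$$\|A\|_{\rm HS}^2=E|x(M\Pi G)|^2\le E|x(MG)|^2\le Cd\,|||M|||^2.$$

By the formula for a normal density, the law of $\Theta_tG$ has density $1+\epsilon\mathcal D_t+r$ relative to that of $G$, where

$$\mathcal D_t=x^{\rm T}(A+tI)x-\operatorname{tr}(A+tI)+x(b)^{\rm T}x.$$

The $L^2$-norms of $\mathcal D_t$ and $r$ are $\lesssim d^{1/2}$ and $\lesssim\epsilon^2d$ respectively.

The events $\{Q(G)\le z\}$ and $B=\{\|G\|\le z\}$ differ by probability $\lesssim\epsilon$. Also $E(1_Bx)=0$ by symmetry. The Cauchy–Schwarz inequality therefore gives

$$P\{Q(\Theta_tG)\le z\}=P\{Q(G)\le z\}+\epsilon E\{1_B(x^{\rm T}Ax-\operatorname{tr}A)\}-\epsilon tzf_n+O(\lambda\epsilon n^{-1/8}),\tag{A.3}$$

where $f_n=z^{-1}E\{1_B(d'-|x|^2)\}$.

Next,

$$MG-\Pi M\Pi G=M(G-\Pi G)+(I-\Pi)M\Pi G,$$

and $E\|(I-\Pi)M\Pi G\|\le E\|(I-\Pi)MG\|$ by Jensen's inequality. It follows that

$$\big\|\Theta_tG-(1+\epsilon t)\{G+\epsilon(MG+b)\}\big\|\lesssim\epsilon n^{-\beta/8}.$$

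The same bound then holds for $Q(\Theta_tG)-(1+\epsilon t)Q\{G+\epsilon(MG+b)\}$. So, up to a negligible event, the event on the left of (A.2) lies between the two events $\{Q(\Theta_tG)\le z\}$ with $t=-c/z\pm n^{-\beta/9}$.

In particular,

$$F(z+\epsilon c)-F(z)=\epsilon cf_n+O\{\epsilon n^{-\beta/9}(1+|f_n|)\}.$$

Taking $c=1$ shows that $f_n$ is bounded. Evaluating $F(z+n^{-1/2})$ from this formula at both $n$ and $n'\in[n,2n]$ shows that $f_{n'}-f_n=O(n^{-\beta/9})$. Thus $f_n=f+O(n^{-\beta/9})$ for some $f$, and the expansion of $F$ follows. Log-concavity and $F(z)<1$ imply that $f>0$.

Now (A.3) gives (A.2), with $\ell_n(M)=f^{-1}E\{1_B(x^{\rm T}Ax-\operatorname{tr}A)\}$. The general bound on $\ell_n$ follows from that on $\|A\|_{\rm HS}$. The bound $\ell_n(M)\lesssim1$ follows from (A.2), because $P(\|G+\epsilon MG\|\le z)-F(z)\lesssim\epsilon$. ∎

Call $v\mapsto v(t)\operatorname{sgn}u(t)$ an *active functional* at $u$ if $|u(t)|=\|u\|$. The one-sided derivative $D(u;v)$ of the norm at $u$, in direction $v$, is the largest value at $v$ of an active functional. Put

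$$\mathcal A\zeta(h)=\int\zeta(h+u)\,\nu(\mathrm du),\qquad\Psi(h)=\int D\{u;-q(h,u)\psi\}\,\nu(\mathrm du).$$

**Lemma 3.** *The measure $\nu$ exists and is symmetric. For $\nu$-almost all $u$, the active functionals at $u$ coincide on $E_0$. If $\zeta_n$ is regular with limit $\zeta$ then, for each $h$,*

$$\gamma_n^0(h):=(\epsilon f)^{-1}[P\{Q_h(G)\le z\}-F(z)]\to\mathcal A\zeta(h)-\Psi(h).$$

*Proof.* We disintegrate along lines, as in the stratification method of Davydov *et al.* (1998). Let $g\in E_0$ be a finite combination of eigenfunctions with $\|g\|=z$, and let $\mathcal O=\{v\in E_0:\|v-g\|<z/4\}$. Write $G=W+\tau g$, where $\tau$ is independent of $W$ and has a normal density $p_g$. Within $\mathcal O$ the norm increases along $g$ at rate at least $z/2$. Hence the line through $W$ meets the sphere of radius $z$ in at most one point $u=W+t_0g$ of $\mathcal O$.

When this point exists it equals $G+\rho(G)g$, where $\rho(v)=\sup\{t:\|v+tg\|\le z\}$. The function $\rho$ is concave, and it is finite near $G$ because $\|u-g\|<z$. The coordinates of $G$ along the $\psi_l\in E_0$ are independent and normal. By Fubini's theorem, $\rho$ almost surely has a derivative $\partial_l\rho(G)$ along each of these $\psi_l$.

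If $\Lambda$ is active at $u$, then $\Lambda\{G+s\psi_l+\rho(G+s\psi_l)g\}$ is largest at $s=0$. Therefore $\Lambda(\psi_l)=-\Lambda(g)\,\partial_l\rho(G)$. So the active functionals are proportional on $E_0$, and they are equal there because each takes the value $z$ at $u$.

For such $u$ and each real $s$,

$$\epsilon^{-1}\{Q_h(u+\epsilon sg)-z\}\to sD(u;g)+D\{u;-q(h,u)\psi\}-\zeta(h+u).$$

For $v\in E_0$, orthogonality gives $\|v\|_2\le\|v-\epsilon q(h,v)\psi\|$. Hence, for large $n$ and uniformly in $\|h\|_2\le\lambda$,

$$Q_h(v)\le z\quad\text{implies}\quad\|v\|_2\le z+1.\tag{A.4}$$

For fixed $h$, the events $\{Q_h(G)\le z\}$ and $B$ can therefore differ only where $|\|G\|-z|\le C\epsilon$.

Let $\chi$ be bounded and continuous, with support in $\mathcal O$. Substituting $\tau=t_0+\epsilon s$ and using dominated convergence, we obtain

$$
\begin{aligned}
&\epsilon^{-1}E\big[\chi(G)\{1(Q_h(G)\le z)-1_B\}\big]\\
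&\qquad\to E\Big[\frac{\chi(u)p_g(t_0)}{D(u;g)}\big(\zeta(h+u)-D\{u;-q(h,u)\psi\}\big)\Big].
\end{aligned}\tag{A.5}
$$

The integrand is 0 if $u$ does not exist. In the same way, as $\eta\downarrow0$,

$$\eta^{-1}E\{\chi(G);\,z<\|G\|\le z+\eta\}\to E\{\chi(u)p_g(t_0)/D(u;g)\}.\tag{A.6}$$

To make these limits global, choose compact convex sets $\mathcal K_r\subset E_0$ with $P(G\in\mathcal K_r)\to1$. The functions $y\mapsto P(\|G\|\le y,\,G\in\mathcal K_r)$ are log-concave and converge to $F$. Since $F$ is differentiable at $z$, their one-sided derivatives at $z$ converge to $f$. Consequently

$$\lim_{r\to\infty}\limsup_{\eta\downarrow0}\ \eta^{-1}P(z-\eta<\|G\|\le z+\eta,\ G\notin\mathcal K_r)=0.$$

Finitely many of the sets $\mathcal O$ cover $\mathcal K_r\cap\{v:|\|v\|-z|\le z/8\}$. A partition of unity now shows that $\nu$ exists, that the right-hand side of (A.6) equals $f\int\chi\,\mathrm d\nu$, and that (A.5) yields the stated limit. Symmetry is inherited from $G$. ∎

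Fix a power $\lambda_0$ of $\log n$ that bounds all the $\|h_i\|_2$ outside a negligible event. By (A.4) and (A.2), there is a constant $C_1$ such that

$$\gamma_n^0(h')\le\gamma_n^0(h)+C_1\|h-h'\|_2+O(n^{-\delta})$$

on the ball of radius $\lambda_0$. Therefore

$$\gamma_n(h)=\inf_{\|h'\|_2\le\lambda_0}\{\gamma_n^0(h')+C_1\|h-h'\|_2\}$$

is within $O(n^{-\delta})$ of $\gamma_n^0$ on that ball. It is a regular sequence, with limit $\mathcal A\zeta-\Psi$. We call it the sequence *associated* with $\zeta_n$.

### A.3. Conditional probabilities and proof of theorem 1

Let $H_{m,y}(G)$ be the projection of $1(\|G\|\le y)$ on the $m$th Wiener chaos. It vanishes for odd $m$. Put $H=H_{2,z}$ and

$$\Upsilon(X)=f^{-1}\xi^2H(G)-\tfrac12z(\xi^2-1).$$

**Lemma 4.** *For $i\ge-1$,*

$$\sup_{|c|\le\lambda}\big|P(\|L_{i+1}\|\le z+\epsilon c\mid\mathcal F_i)-F(z)-\epsilon f(c+S_i\Upsilon)\big|\lesssim\epsilon n^{-\delta}.$$

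*Proof.* By monotonicity and a union bound over a polynomial grid, it suffices to treat each $c$, with uniform bounds. Put $a=a_{i+1}$, $e=a/|a|$ and $y=(z+\epsilon c)/|a|$. Lemmas 1 and 2 give

$$F(y)-F(z)-\epsilon fc+\tfrac12fz(|a|^2-1)\lesssim\epsilon n^{-\delta}.\tag{A.7}$$

For $i=-1$ the probability is $EF(y)$ and $E|a|^2=1$, so the result follows.

For $i\ge0$, condition on the $\xi_l$ and on $N_0,\dots,N_i$. Let $E^*$ average over $a$, which is then independent of the $G_l$. We may discard the negligible event that $||a|^2-1|>\lambda\epsilon$. The required probability is $\sum_mE^*H_{m,y}(G[e])$. The multinomial covariance formula gives

$$E^*aa^{\rm T}=n^{-1}\operatorname{diag}(N_{il}\xi_l^2)+O(\lambda\epsilon^2)\tag{A.8}$$

in trace norm. So (A.7) determines the term $m=0$.

For an independent copy $(e',y')$ of $(e,y)$, integration over the $G_l$ gives

$$E\{H_{m,y}(G[e])H_{m,y'}(G[e'])\}=(e\cdot e')^mE\{H_{m,y}(G)H_{m,y'}(G)\},$$

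and $e\cdot e'\lesssim\epsilon$ by lemma 1. For each even $m_0$, the terms with $m\ge m_0$ therefore have total variance $\lesssim\epsilon^{m_0}$. Apply Chebyshev's inequality to their sum, and the bound for Gaussian polynomials to each term with $4\le m<m_0$. Since $m_0$ is arbitrary, the sum over $m\ge4$ is $\lesssim\epsilon^{3/2}$.

For $m=2$, the squared $L^2$-norm of $H_{2,y}-|a|^2H$ is $\lesssim\epsilon$. By the same covariance calculation, replacing $H_{2,y}$ by $|a|^2H$ causes an error with variance $\lesssim\epsilon^3$, and so of size $\lesssim\epsilon^{3/2}$. Finally, $|a|^2H(G[e])$ is a linear function of $aa^{\rm T}$, whose norm from the Hilbert–Schmidt norm to $L^2$ is at most 1. By (A.8) its average is $\epsilon S_i(\xi^2H)+O(\lambda\epsilon^2)$. ∎

Put $\Xi_i=S_i\Upsilon+\ell_n(M_i)$. Then $\Xi_i\lesssim1$, $\Xi_{-1}=0$ and $E(\Xi_{i+1}\mid\mathcal F_i)=\Xi_i$.

We need remainders to be small even on the rare event that $\|L_i\|$ is near $z$. For this purpose, let $\mathcal H_i\subset\mathcal F_i$ be generated by the $\xi_l$, by $N_0,\dots,N_i$ and by $L_0,\dots,L_i$, with $\mathcal H_{-1}$ trivial. Call a variable $r$ *$i$-small* if $P(|r|>n^{-\delta}\mid\mathcal H_i)\lesssim n^{-\delta}$ for some $\delta>0$.

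**Lemma 5.** *Let $\zeta_n$ be regular, with associated sequence $\gamma_n$. For $i\ge-1$ and $\iota\in\{0,1\}$, put*

$$V=\epsilon^{-1}(T_{i+1}-z)-\zeta_n(h_{i+1})+\iota\,\Xi_{i+1}.$$

*Then the following variable is $i$-small:*

$$\sup_{|c|\le\lambda}\big|(\epsilon f)^{-1}\{P(V\le c\mid\mathcal F_i)-F(z)\}-c-\gamma_n(h_i)-(1-\iota)\Xi_i\big|.$$

*Proof.* Define

$$\chi=1(V\le c)-1(\|L_{i+1}\|\le z)-\epsilon f\{c+\gamma_n(h_i)+\ell_n(M_{i+1})-\iota\,\Xi_{i+1}\}.$$

We shall prove that, uniformly in $|c|\le\lambda$,

$$E\{E(\chi\mid\mathcal F_i)^2\mid\mathcal H_i\}\lesssim\epsilon^2n^{-\delta}.\tag{A.9}$$

The lemma then follows from lemma 4, Chebyshev's inequality on a grid of mesh $n^{-\delta/4}$, and monotonicity in $c$.

Suppose that $i\ge0$. Following a device of Hoeffding (1952), draw a second resample from $\mathcal X_i$, and mark its quantities with a prime. The left-hand side of (A.9) equals $E(\chi\chi'\mid\mathcal H_i)$.

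*Step 1: isolating one Gaussian direction.* Let $e$ be the normalized component of $a_{i+1}$ orthogonal to $a_0,\dots,a_i,a'_{i+1}$. If that component vanishes, take any unit vector orthogonal to them. Put $G^\circ=G[e]$. Replace each $G_l$ by $G_l+e_l(\tilde G-G^\circ)$, where $\tilde G$ is an independent copy of $G$, and mark recomputed quantities with a tilde.

Let $\mathcal G$ be generated by the $\xi_l$, all the weights and the modified data. The modification preserves the joint law of data and weights, and leaves $L_0,\dots,L_i,L'_{i+1}$ unchanged. Thus $\mathcal H_i\subset\mathcal G$, and $G^\circ$ is a copy of $G$ independent of $\mathcal G$. By lemma 1,

$$L_{i+1}=G^\circ+\epsilon(tG^\circ+b^\circ),$$

where $t$ and $b^\circ$ are $\mathcal G$-measurable and $|t|,|||b^\circ|||\lesssim1$.

*Step 2: effect of the modification.* Each sum $S_{i'}G$ changes by $\epsilon(N_{i'}\cdot e)(\tilde G-G^\circ)$, which is $\lesssim\epsilon$ by lemma 1(a).

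Consider next a sum $\epsilon\sum_lc_l\mathsf B(G_l,G_l)$, with $\mathsf B$ bounded, symmetric and bilinear, and $\max|c_l|\lesssim1$. It changes by

$$\epsilon\big\{2\mathsf B(G[(c_le_l)_l],\tilde G-G^\circ)+\textstyle\sum_lc_le_l^2\,\mathsf B(\tilde G-G^\circ,\tilde G-G^\circ)\big\}\lesssim\epsilon.$$

Hence all the $M_{i'}$ and $b_{i'}$, primed or not, change by $\lesssim\epsilon$ in $\|\cdot\|$.

The parts of $\Xi_{i'}$ and $\ell_n(M_{i'})$ involving the $G_l$ are sums $\epsilon\sum_lc_l\phi(G_l)$, where $\phi$ lies in the second chaos and has $L^2$-norm $O(d^{1/2})$. Only $\operatorname{diag}(c_l)$ minus its compression to $e^\perp$ contributes to their change. That matrix has Hilbert–Schmidt norm at most $2\max|c_l|$. So these quantities change by $\lesssim\epsilon d^{1/2}$, which is of order $n^{-3/8}$.

By (A.1), outside a negligible event we now have

$$|\chi'-\tilde\chi'|\le1(|\tilde V'-c|\le n^{-1/3})+\epsilon n^{-1/3}\tag{A.10}$$

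and

$$z+\epsilon V=Q_{h_i}\big[G^\circ+\epsilon\{(\tilde M_{i+1}+tI)G^\circ+\tilde b_{i+1}+b^\circ\}\big]+\epsilon\iota\,\tilde\Xi_{i+1}+O(\epsilon n^{-1/3}).$$

*Step 3: integrating over $G^\circ$.* Lemma 2 gives, with errors $\lesssim\epsilon n^{-\delta}$,

$$
\begin{aligned}
P(V\le c\mid\mathcal G)&=F(z)+\epsilon f\{c+\gamma_n(h_i)+\ell_n(\tilde M_{i+1}+tI)-\iota\,\tilde\Xi_{i+1}\},\\
P(\|L_{i+1}\|\le z\mid\mathcal G)&=F(z)+\epsilon f\ell_n(tI).
\end{aligned}
$$

Also, the two indicators in $\chi$ differ only if $\|G^\circ\|-z\lesssim\epsilon$. Therefore

$$E(\chi\mid\mathcal G)\lesssim\epsilon n^{-\delta},\qquad E(|\chi|\mid\mathcal G)\lesssim\epsilon,\qquad P(|V-c|\le n^{-1/3}\mid\mathcal G)\lesssim\epsilon n^{-\delta}.\tag{A.11}$$

Given $\mathcal H_i$, the pair $(\tilde\chi',\tilde V')$ has the same law as $(\chi,V)$. It therefore satisfies the last two bounds in (A.11), with $\mathcal H_i$ in place of $\mathcal G$.

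Write $\chi\chi'=\chi\tilde\chi'+\chi(\chi'-\tilde\chi')$. Both $\tilde\chi'$ and the right-hand side of (A.10) are $\mathcal G$-measurable. Conditioning first on $\mathcal G$ and then on $\mathcal H_i$ bounds each contribution by $\lambda\epsilon^2n^{-\delta}$. This proves (A.9).

For $i=-1$ no second resample is needed. Take $e=a_0/|a_0|$ and use the first bound in (A.11). ∎

*Proof of theorem 1.* Put $p_c=1-\alpha+\epsilon fc$. Start from $\zeta_{0n}=0$, let $\gamma_{kn}$ be associated with $\zeta_{kn}$, and set $\zeta_{k+1,n}=\zeta_{kn}-\gamma_{kn}$. All these sequences are regular.

Call a remainder $r(c)$ at level $i$ *admissible* if, for every power $\lambda$ of $\log n$, the variable $\sup_{|c|\le\lambda}|r(c)|$ has two properties. It is $i$-small, and outside a negligible event it is bounded by a power of $\log n$ that does not depend on $\lambda$. We claim that, for $k\ge1$ and with admissible remainders,

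$$\hat z_k(p_c,\mathcal X_i)=z+\epsilon\{c+\zeta_{kn}(h_i)-\Xi_i+r(c)\},\qquad i\ge0,\tag{A.12}$$

$$\pi_k(p_c,\mathcal X_i)=p_c+\epsilon f\{\gamma_{kn}(h_i)+r(c)\},\qquad i\ge-1.\tag{A.13}$$

Lemma 5, with $\iota=0$ and $\zeta_n=0$, gives

$$P(T_{i+1}\le z+\epsilon c\mid\mathcal F_i)=p_c+\epsilon f\{\gamma_{0n}(h_i)+\Xi_i+r(c)\}.$$

The logarithmic bound on $r$ follows from lemma 4, because $T_{i+1}-\|L_{i+1}\|\lesssim\epsilon$. Inverting this monotone function of $c$ gives (A.12) for $k=1$.

Now suppose that (A.12) holds for $k$ at level $i+1$. Then $\pi_k(p_c,\mathcal X_i)=P\{V\le c+r(c)\mid\mathcal F_i\}$, where $V$ is as in lemma 5 with $\iota=1$ and $\zeta_n=\zeta_{kn}$. Lemma 4 again gives the logarithmic bound required in (A.13).

For suitable $\delta$ and all $|c|\le\lambda$, the event $\{V\le c+r(c)\}$ lies between the events $\{V\le c\pm2n^{-\delta}\}$, except on a negligible event and on

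$$\mathcal E=\Big\{\sup_{|c|\le\lambda}|r(c)|>n^{-\delta}\Big\}\cap\big\{|\|L_{i+1}\|-z|\le\lambda'\epsilon\big\},$$

where $\lambda'$ is a larger power of $\log n$. Since $L_{i+1}$ is $\mathcal H_{i+1}$-measurable, smallness at level $i+1$ and lemma 4 give $P(\mathcal E\mid\mathcal H_i)\lesssim\epsilon n^{-\delta}$. By Markov's inequality, $\epsilon^{-1}P(\mathcal E\mid\mathcal F_i)$ is $i$-small. Lemma 5 now gives (A.13).

Inverting (A.13) shows that the calibrated level is $p_{c'}$, with $c'=c-\gamma_{kn}(h_i)+r(c)$ and $r$ admissible. Substituting in (A.12) gives (A.12) for $k+1$. This completes the induction.

Taking $i=-1$ and $c=0$ in (A.13), we obtain

$$P_{nk}=1-\alpha+\epsilon f\gamma_{kn}(0)+O(\epsilon n^{-\delta}).$$

The same sandwich shows that this also holds if the inequality defining $P_{nk}$ is made strict. The pointwise limits satisfy $\gamma_k=\mathcal A\zeta_k-\Psi$ and $\zeta_{k+1}=\zeta_k-\gamma_k$, with $\zeta_0=0$. Hence

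$$\gamma_k=-(I-\mathcal A)^k\Psi.$$

Let $\bar\psi(u)$ be the mid-range of the values at $\psi$ of the active functionals. Then $D(u;-q\psi)=-q\bar\psi(u)+\frac12|q|J(u)$. Both $J$ and $\nu$ are symmetric, and $\frac12(|a+y|+|a-y|)=a+(|y|-a)_+$ for $a\ge0$. Thus $\Psi(h)$ differs by an affine function of $h$ from

$$\tfrac12\int J(u)\big\{|\langle h,u\rangle|-\tfrac12\|u\|_2^2\big\}_+\,\nu(\mathrm du).$$

The operator $I-\mathcal A$ annihilates affine functions. Expanding $(I-\mathcal A)^k$ gives $f\gamma_k(0)=\kappa_k$. ∎

### A.4. Proofs of theorems 2–4

*Proof of theorem 2.* Clearly $\kappa_1=\mu_1\ge0$, and every $\mu_m$ vanishes if $\nu(J>0)=0$. If $u$ is in the support of $\nu$, then $|\langle u,v\rangle|>\frac12\|u\|_2^2$ for all $v$ near $u$, and these $v$ have positive $\nu$-measure. This proves part (a).

If $\nu(J>0)>0$, lemma 3 provides two active functionals that agree on $E_0$ but not at $\psi$. Their difference, applied to $X-EX$, is a non-zero multiple of $\xi_j$. This proves the first assertion of part (b). Such a relation would mean that a signed measure $\delta_s\pm\delta_t-c\psi(y)\,\mathrm dy$, with $c\ne0$, annihilates the support of $X-EX$. That is impossible if the support includes all continuous functions vanishing on a finite set. ∎

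*Proof of theorem 3.* In rank 2, $G$ is distributed as $\sigma Z\psi_{3-j}$. Hence $f=2\varphi(y_\alpha)/(\sigma\|\psi_{3-j}\|)$, and $\nu$ puts equal masses at $\pm\sigma y_\alpha\psi_{3-j}$. Let $\mathcal B$ be the transition operator of simple random walk on the integers, and put $\rho(m)=(|m|-\frac12)_+$. By (2.2),

$$\kappa_k=-\tfrac12fJ(\psi_{3-j})\,\sigma^2y_\alpha^2\,\{(I-\mathcal B)^k\rho\}(0).$$

The function $(\mathcal B-I)\rho$ equals $\frac12$ at 0, $\frac14$ at $\pm1$ and 0 elsewhere. Fourier inversion gives

$$-\{(I-\mathcal B)^k\rho\}(0)=\frac1{4\pi}\int_{-\pi}^{\pi}(1+\cos\omega)(1-\cos\omega)^{k-1}\,\mathrm d\omega=2^{-k}C_{k-1}.$$

The last step uses the fact that $\sin^{2m}(\omega/2)$ has mean $4^{-m}\binom{2m}m$. This proves part (a).

For part (b), complete the two eigenfunctions of model (3.2) to an orthonormal basis by smooth functions $\psi_3,\psi_4,\dots$ that vanish at 0 and 1. Add $\eta\sum_{l\ge3}\xi_l\psi_l$ to the model. Choose the new scores independent and normal, with positive variances decreasing strictly, and so fast that the series and all its derivatives converge uniformly. For small $\eta$ the eigenvalues are distinct.

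Now $G=\sigma Z\psi_2+W$, where $W(0)=W(1)=0$, and $\|W'\|\to0$ in probability as $\eta\to0$. Thus $F$ converges to its rank 2 counterpart. By log-concavity, so do $z$ and $f$.

Use (A.6) with $g(t)=\pm z(2t-1)$. If $\|W'\|<z/8$, then $u=g+W$ is strictly monotone and attains its norm at both end points, so $J(u)=2$. The mass that $f\nu$ gives to these points is $P(\|W'\|<z/8)$ times the density of $3^{1/2}\sigma|Z|$ at $z$. This converges to the rank 2 value of $f$. Hence $(U_0,J(U_0))$ converges in law to its rank 2 counterpart. The variables involved are bounded, so each $\kappa_k$ converges to the positive value (3.1). ∎

*Proof of theorem 4.* By Dudley's bound, convergence in $\mathbb G_\beta$ implies convergence in mean in the supremum norm. It therefore implies convergence of eigenvalues, and uniform convergence up to sign of eigenfunctions with simple positive eigenvalues. The set $\mathbb U$ on which (2.1) holds is open.

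First we show that processes with $\kappa_1>0$ are dense. Choose $r$ disjoint, equally spaced, short closed intervals, the first containing 0 and the last containing 1. Let $\mathcal P$ be the $r$-dimensional space of continuous functions that are constant on these intervals and linear between them. As $r\to\infty$, a Lipschitz process can be approximated uniformly, with bounded Lipschitz constants, by processes with paths in $\mathcal P$. Since $\beta<1$, the approximation also holds in $\mathbb G_\beta$. A further small perturbation gives $r$ distinct positive eigenvalues. In particular each open set $\{\theta_1>\dots>\theta_m>0\}$ is dense.

Take $r>j$. Choose a Lipschitz function $g$ that vanishes off the $r$ intervals and, on each of them, is non-constant with integral 0. Then $g\perp\mathcal P$. In the Karhunen–Loève expansion, replace $\psi_j$ by the normalization of $\psi_j+\eta g$, with $\eta$ small. The eigenfunctions remain orthonormal. Every non-zero $u\in E_0\subset\mathcal P$ attains its norm throughout one of the intervals, so $J(u)>0$. Theorem 2 gives $\kappa_1>0$.

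Next put $P_n^-=P\{0<T_0<\hat z_1(1-\alpha,\mathcal X_0)\}\le P_{n1}$. The event $T_0=0$ is negligible, so $P_n^-$ also has expansion (2.2). The event defining $P_n^-$ is

$$\{T_0>0\}\cap\{P(T_1>T_0\mid\mathcal F_0)>\alpha\}.$$

There are finitely many resamples, and each of $T_0$ and $T_1$ is continuous in $(X_1,\dots,X_n,\psi)$ wherever it is positive. This event is therefore open in those variables, and $P_n^-$ is lower semicontinuous on $\mathbb U$. For each $m$, the set

$$\{X\in\mathbb U:P_n^->1-\alpha+\delta_nn^{-1/2}\text{ for some }n\ge m\}$$

is thus open. It is dense because it contains every process with $\kappa_1>0$.

Finally, consider the set of $X\in\mathbb U$ for which $X(s)\pm X(t)=c\xi_j$ for some $s,t$ and some $|c|\ge1/m$. By compactness it is closed in $\mathbb U$. Its complement is dense: adding a small independent multiple of $\sum_{l\ge0}2^{-l}Z_lt^l$ to a process of finite rank gives full support in $C(\mathcal I)$, which excludes such relations.

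Intersect these countably many dense open sets, and apply Baire's theorem and theorem 2(b). ∎
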